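# k-step estimators with the bias curve of the median in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-step estimator improves a starting value by computing averages $k$ times. We study such estimators as functionals, starting from the coordinatewise median and allowing a number of averages per step that is polynomial in the dimension $p$. For the gaussian location model with identity covariance we construct an estimator with $O(\log\log p)$ steps and a 50% breakdown point. As $p\to\infty$ its efficiency tends to 100%, and its maximal bias tends to that of the *univariate* median at every contamination fraction below 1/2. No estimator has a lower bias curve, and with $\frac12\log\log p$ steps the bias tends to infinity. We also treat an unknown model distribution with Poincaré constant at most 1, for contamination fractions bounded away from 1/2. There $O(\log\log p)$ steps give a bounded bias, and a power of $\log\log p$ steps approximates all low-dimensional projections of a distribution in the same contamination neighborhood.

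*Key words:* Bias curve, efficiency, minimax bias, multivariate location, one-step estimator.

## 1 Introduction

The bias curve of an estimator gives, for each fraction $\varepsilon$ of contamination, the largest error that this contamination can cause. In the univariate gaussian location model the median has the lowest possible curve (Huber 1964), but its efficiency is only 64%. A common remedy is to start from the median and take a few steps towards an M-estimator. Rousseeuw and Croux (1994) showed that these steps raise the bias, slightly for location and strongly for scale. They advised taking few steps, also in multiparameter problems. Their work leaves the question whether efficiency, minimal bias and a small number of steps can be had together.

In $p$ dimensions this is difficult. The bias of the coordinatewise median is $\sqrt p$ times the univariate one, and a factor of order $\sqrt p$ occurs near $\varepsilon=0$ for every locally linear estimator (He and Simpson 1993). Tukey's median (Chen and Tyler 2002) and the projection estimator (Adrover and Yohai 2002) avoid this factor. They require a search over all directions, however, and for small $\varepsilon$ their bias is about twice that of the median.

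Iterative methods with a small bias are more recent. Lai, Rao and Vempala (2016) use of order $\log p$ stages, with an error bound that grows like $\sqrt{\log p}$. The filter of Diakonikolas et al (2016) has a dimension-free error, and Dong, Hopkins and Li (2019) reduced its number of rounds to $O(\log^2p)$. For small $\varepsilon$, an error within a constant factor of the optimum was obtained by Diakonikolas et al (2018), and with polylogarithmically many rounds by Diakonikolas, Kane, Pensia and Pittas (2023).

The main result of this paper is that $O(\log\log p)$ steps are enough to remove both the dependence on $p$ and the constant factor. In the gaussian model with identity covariance, a single estimator has in the limit $p\to\infty$ the entire bias curve of the univariate median, together with full efficiency. Each of its steps computes polynomially many averages, and it does not need to know $\varepsilon$.

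Section 2 describes the construction and shows that the order $\log\log p$ cannot be lowered. Section 3 treats models whose scale and shape are unknown. Section 4 discusses the scope of the results, and the proofs are collected in the Appendix.

## 2 Estimation of location

Write $N_\theta$ for the distribution $N(\theta,I_p)$ and $\varphi_\theta$ for its density. We use $|\cdot|$ for the Euclidean norm, also of tensors, and we put $\ell=\log\log p$. The bias curve of a functional $T$ is
$$B(\varepsilon,T)=\sup_{\theta,H}\,\big|T((1-\varepsilon)N_\theta+\varepsilon H)-\theta\big|, \tag{2.1}$$
where $H$ is an arbitrary distribution. The univariate median has the curve
$$b(\varepsilon)=\Phi^{-1}\Big(\frac1{2(1-\varepsilon)}\Big). \tag{2.2}$$
If $|\theta|=b(\varepsilon)$, then $(1-\varepsilon)\max(\varphi_\theta,\varphi_{-\theta})$ is a probability density in the neighborhoods of both $N_\theta$ and $N_{-\theta}$. By this argument of Huber, $B(\varepsilon,T)\ge b(\varepsilon)$ for all $T$ and all $p$.

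A *$k$-step procedure of width $m$* starts from the coordinatewise median $T^0(G)$. In each of $k$ steps it selects at most $m$ bounded Borel functions and evaluates their expectations under $G$. The selection may depend on $T^0(G)$ and on the earlier expectations. The output is any function of the numbers so obtained. An example of width $p$ is the one-step M-estimator
$$T^1(G)=T^0(G)+\frac{E_G[\psi(X-T^0(G))]}{E_\Phi[\psi']}, \tag{2.3}$$
with $\psi$ applied to each coordinate. We will take Huber's function $\psi(x)=\min(\log p,\max(x,-\log p))$.

The first part of the construction does not need normality. We assume that

**(P)** The distribution $F$ has mean $\theta$, and $\mathrm{Var}_F f\le E_F|\nabla f|^2$ for all smooth $f$.

This Poincaré inequality holds for $N(\theta,\Sigma)$ with $\Sigma\preceq I$. It implies $\mathrm{Cov}_FX\preceq I$. It also implies $E_F|\langle v,X-\theta\rangle|^j\le(Cj)^j$ for all unit vectors $v$ and all $j\geq1$, with an absolute constant $C$ (Gromov and Milman 1983). We fix $0<\eta<1/2$ and consider
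$$G=(1-\varepsilon)F+\varepsilon H,\qquad 0\le\varepsilon\le\tfrac12-\eta. \tag{2.4}$$
The procedures may depend on $\eta$, but not on $\varepsilon$, $F$ or $H$. The phrase "for large $p$" refers to a threshold that depends only on the fixed parameters.

The first result discards enough outliers to make the moments small in every direction.

**Proposition 1.** *Assume (P) and (2.4). Let $L\ge2$ be even and $0<\zeta\le1/8$. There is a constant $C_L$, depending only on $L$, such that for large $p$ at most $C_L\ell$ steps of width $p^{2L+1}$ produce a point $c$ and a set $R\subset\{|x-T^0|\le p\}$ with $F(R^c)\le\zeta$ and*
$$\int_R\langle v,x-c\rangle^L\,dG\le(C_L\ell)^{L/2}\qquad\text{for all }|v|=1. \tag{2.5}$$

This bound still grows with $p$. The next result removes the growth. It repeatedly trims by an outlier score, and among the scores that are still too large it always takes the one of *smallest $L^2$ norm*.

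**Proposition 2.** *Let $F$ and $G$ be distributions, let $\mathcal T$ be a compact convex set of nonnegative polynomials of degree at most $q$, and let $R_0$ be a bounded Borel set. Let $h,\zeta\in(0,1]$. Suppose that each $\tau\in\mathcal T$ satisfies $\tau\le M$ on $R_0$, as well as*
$$\int_{R_0}\tau^2\,dG\le K^2\qquad\text{and}\qquad E_F(\tau-1)_+^2\le\zeta h^2/81. \tag{2.6}$$
*Then at most $6K/h+3$ steps of width $O((p+1)^{2q}+\log(2+M/h))$ produce $R\subset R_0$ with $F(R_0\setminus R)\le\zeta$ and*
$$\int_R\tau\,dG\le G(R_0)+h\qquad\text{for all }\tau\in\mathcal T.$$

Counting the mass removed in each step would only give a bound of order $K^2$. The linear bound matters because (2.5) gives $K=O(\ell)$ for quadratic scores.

**Proposition 3.** *Assume (P) and (2.4). There is an absolute constant $C$ such that for large $p$ at most $C\ell$ steps of width $p^{13}$ produce a point $c$ with*
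$$|c-\theta|\le\Delta:=4\eta^{-1/2}+9.$$

At the gaussian model this bounded bias can be brought down to the minimum.

**Theorem 1.** *There are an absolute constant $C$, numbers $\eta_p\to0$, and for all large $p$ a translation equivariant $k$-step estimator $T_p$ of width $p^{13}$ with $k\le C\log\log p$, such that:*

*(a) $b(\varepsilon)\le B(\varepsilon,T_p)\le b(\varepsilon)+\eta_p$ for all $0\le\varepsilon\le\frac12-\eta_p$.*

*(b) $B(\varepsilon,T_p)<\infty$ for all $\varepsilon<\frac12$, so the breakdown point is 50%.*

*(c) $T_p$ equals the estimator (2.3) in a weak neighborhood of each $N_\theta$. Hence it is asymptotically normal at the model, and its efficiency $(E_\Phi\psi')^2/E_\Phi\psi^2$ tends to 1 as $p\to\infty$.*

The exact constant comes from the following observation. Outside a subspace whose dimension does not grow with $p$, trimming reduces the second moments to about 1. In such directions an error of size $\alpha$ costs the contamination a factor of at least $1+\alpha$ in mass. In Huber's least favorable configuration the factor is only $2\Phi(\alpha)\le1+\alpha$. The worst contamination therefore acts in a small subspace, where all probabilities can be evaluated. The proof applies this observation conditionally on the position in that subspace.

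The number of steps in Theorem 1 has the right order, even if much wider steps are allowed.

**Theorem 2.** *Fix $0<\varepsilon<1/2$ and $\gamma\ge1$. For large $p$, every $k$-step estimator $T$ with $k\le\frac12\log\log p$ and width at most $\exp((\log p)^\gamma)$ satisfies*
$$B(\varepsilon,T)\ge\exp\big((\log p)^{1/4}\big).$$

## 3 Estimation with unknown scale and shape

Proposition 3 already allows an unknown covariance matrix. To estimate the scale itself, or to obtain more precise bias curves, one often works with all one-dimensional projections of the data. More generally, put
$$d_r(G,G')=\sup\Big|\int f(\Pi x)\,d(G-G')(x)\Big|, \tag{3.1}$$
where $\Pi$ ranges over the orthogonal projections of rank at most $r$, and $f$ over the 1-Lipschitz functions bounded by 1.

**Theorem 3.** *Assume (P) and (2.4), and fix $r$. There is a constant $C=C(r,\eta)$ such that for large $p$ at most $(\log\log p)^C$ steps of width $p^C$ produce a distribution $\hat G$ with*
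$$d_r\big(\hat G,\,(1-\varepsilon)F+\varepsilon H'\big)\le\eta$$
*for some distribution $H'$.*

The contaminating distribution may change, but $F$ and $\varepsilon$ do not, and a bias curve is a supremum over the contaminating distribution. Let $S$ be a scale functional, for instance the scale of a projection. Suppose that $S$ changes by at most $\omega$ when a member of the $\varepsilon$-neighborhood of $F$ is moved a $d_r$-distance of at most $\eta$. Then $S(\hat G)$ lies between the implosion and explosion bias curves of $S$, up to $\omega$. One and the same $\hat G$ does this for all such functionals, and hence in all directions at once.

## 4 Concluding remarks

The advice to take few steps remains valid in high dimensions in a precise form. A fixed number of steps of polynomial width cannot keep the bias bounded. On the other hand, a constant times $\log\log p$ suitably chosen steps already attain, in the limit, both the efficiency of the mean and the bias curve of the median.

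Theorem 1 does not contradict the trade-off for M-estimators (Martin and Zamar 1993) or the bound of He and Simpson (1993). The term $\eta_p$ is additive, so the slope of the bias curve at $\varepsilon=0$ may still be large. What the theorem shows is that the increase in bias can be made uniformly small on every interval $[0,\frac12-\eta]$.

The results concern functionals, so the sample size tends to infinity before the dimension does. The constants are large and $\eta_p$ tends to zero extremely slowly, so the estimator is not a practical proposal as it stands. It is not affine equivariant. We have not determined the best constant $C$ in Theorem 1, nor whether $O(\log\log p)$ steps suffice in Theorem 3.

## 5 Appendix: proofs

All procedures constructed below operate on $x-T^0$, which makes them translation equivariant. If $G$ is not of the assumed form, an instruction may be impossible to carry out within the stated number of steps and width. The procedure then stops and returns a default value, which for an estimator is $T^0$. We write $\Pi_V$ for the orthogonal projection on $V$, and $a=\eta^{-1/2}$.

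Two consequences of Chebyshev's inequality will be used repeatedly. Let $Y(x)$ be real with $\mathrm{Var}_FY\le\sigma^2$. If $F(R^c)\le1/4$, then $|Y-E_FY|\le2\sigma$ on a subset of $R$ of $G$-mass at least $1/4$. Therefore
$$|E_FY|\le2\sigma+2\Big(\int_RY^2\,dG\Big)^{1/2}. \tag{5.1}$$
Next, $G(|Y-E_FY|<a\sigma)\ge(\frac12+\eta)(1-\eta)>\frac12$. If $\sigma\ge1$ and $|E_FY|\le M$, we can evaluate the distribution function of $Y$ at $O(M+a)$ points with spacing $\sigma$. The first point where it reaches $1/2$ is within $(a+1)\sigma$ of $E_FY$. We call this point a *grid median*. It costs one step.

The following lemma is a version of the recursion of Lai, Rao and Vempala (2016).

**Lemma 1.** *Assume (2.4). Let $Y(x)$ take values in a Euclidean space of dimension $n\le\lambda^s$, where $s$ is a positive integer and $\lambda\ge4s$. Suppose that $\mathrm{Cov}_FY\preceq\sigma^2I$ and $|E_FY|\le M$, with known $\sigma\ge1$ and $M$. Then $2s$ steps of width $O(n^2+n(M+a))$ produce $y^*$ and $R$ with $F(R^c)\le s/\lambda$ and*
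$$\int_R\langle u,Y-y^*\rangle^2dG+E_F\langle u,Y-y^*\rangle^2\le C(\eta,s)\,\sigma^2\lambda^2\qquad\text{for all }|u|=1.$$
*Moreover, $Y$ is bounded on $R$.*

*Proof.* Let $U_0$ be the whole space and $\rho=(a+1+\sqrt\lambda)\sigma$. Given $U_i$ of dimension $n_i\geq1$, coordinatewise grid medians yield $y_i\in U_i$ within $(a+1)\sigma\sqrt{n_i}$ of $\Pi_{U_i}E_FY$. By Markov's inequality the set $R_i=\{|\Pi_{U_i}Y-y_i|\le\rho\sqrt{n_i}\}$ has $F(R_i^c)\le1/\lambda$.

A second step gives the second moment matrix of $\Pi_{U_i}Y-y_i$ over $R_i$, whose trace is at most $\rho^2n_i$. Let $U_{i+1}$ be spanned by its eigenvectors with eigenvalue above $\rho^2\lambda$. Then $n_{i+1}<n_i/\lambda$, so the zero subspace is reached after at most $s$ stages.

Put $W_i=U_i\ominus U_{i+1}$, $y^*=\sum\Pi_{W_i}y_i$ and $R=\bigcap R_i$. Minkowski's inequality gives
$$\Big(\int_R\langle u,Y-y^*\rangle^2dG\Big)^{1/2}\le\rho\sqrt\lambda\sum_i|\Pi_{W_i}u|\le\rho\sqrt{\lambda s}.$$
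The bound under $F$ now follows from (5.1). $\square$

**Proof of Proposition 1.** The use of (P) for moment tensors follows Kothari, Steinhardt and Steurer (2018) and Liu and Li (2022). Extracting a small subspace from such tensors appears in Diakonikolas, Kane and Stewart (2017).

*One phase.* Let $V$ have dimension at most $d$, where $D\le d\le p$ and $D=D(L,\eta,\zeta)$ is large. Put $y=\Pi_V(x-T^0)$, $\lambda=d^{1/(8L)}$ and $s=8L^2$. We successively choose symmetric tensors $c_i$ of order $i$ on $V$, starting from $c_0=1$, and define
$$\Psi_i(y)=\sum_{j=0}^i\binom ij\,\mathrm{Sym}\big(c_j\otimes y^{\otimes(i-j)}\big).$$
For a symmetric tensor $Q$ of order $i$ with slices $Q_l$ we have $\partial_l\langle Q,\Psi_i\rangle=i\langle Q_l,\Psi_{i-1}\rangle$ and $\sum_l|Q_l|^2=|Q|^2$.

Suppose that $E_F\langle Q',\Psi_{i-1}\rangle^2\le m_{i-1}|Q'|^2$ for all $Q'$. For $i=1$ this holds with $m_0=1$. By (P),
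$$\mathrm{Var}_F\langle Q,\Psi_i\rangle\le i^2m_{i-1}|Q|^2,$$
whatever $c_i$ is. Apply Lemma 1 to $Y=\Psi_i-c_i$, which involves only $c_0,\dots,c_{i-1}$, and put $c_i=-y^*$. The hypothesis then holds at level $i$ with $m_i=C(\eta,L)\lambda^2m_{i-1}$. Since $|T^0-\theta|\le a\sqrt p$, induction gives $|E_FY|+|c_i|=O(p^i)$, so the width is $O(p^{2L})$.

Let $R'$ be the intersection of the $L$ sets obtained. Then $F(R'^c)\le8L^3/\lambda$, and the tensors
$$E_F\Psi_1,\ \dots,\ E_F\Psi_L,\qquad\int_{R'}\Psi_L\,dG$$
all have squared norm at most $C(\eta,L)d^{1/4}$. Regard each as a linear map on $V$ by contracting one index. Each has at most $C(\eta,L)d^{1/4}$ singular values above 1. Hence there is a subspace $W\subset V$ of codimension at most $\sqrt d$ on which all these maps have norm at most 1.

Take a unit vector $v\in W$, and put $z=\langle v,x-\theta\rangle$ and $q_i=\langle\Psi_i,v^{\otimes i}\rangle$. Then $q_i$ is a monic polynomial in $z$ with $q_i'=iq_{i-1}$, so
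$$q_i=\sum_{j\le i}\binom ij\alpha_jz^{i-j},\qquad\alpha_0=1.$$
We know that $|E_Fq_i|\le1$ and that the moments of $z$ under $F$ are bounded. By induction the $\alpha_j$ are bounded in terms of $L$ alone. Thus $q_1^L\le2q_L+C_L'$ pointwise. As $\int_{R'}q_L\,dG\le1$, we obtain with $c'=T^0-c_1$ that
$$\int_{R'}\langle v,x-c'\rangle^L\,dG\le C_L'+2\qquad\text{for all unit }v\in W. \tag{5.2}$$
The subspace just described depends on $F$. However, one more step gives the moments on the left of (5.2) for all $v\in V$. The procedure can therefore select some $W$ of codimension at most $\sqrt d$ that satisfies (5.2). The phase takes at most $16L^3+1$ steps.

*All phases.* Start from $V_0=\mathbb R^p$. As long as $d_j=p^{2^{-j}}\ge D$, apply a phase to $V_j$ with $d=d_j$. Call the results $W_j$, $c^{(j)}$ and $R^{(j)}$, and put $V_{j+1}=V_j\ominus W_j$. This ends after $J\le2\ell$ phases. For $D$ large, the total $F$-mass discarded is at most $\sum_j8L^3d_j^{-1/(8L)}\le\zeta/2$.

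The remaining space $W_J=V_J$ has dimension below $D$. In it we take grid medians $c^{(J)}$ and trim at a constant radius, losing $F$-mass at most $\zeta/2$. Let $R$ be the intersection of all the sets, and let $c=\sum_j\Pi_{W_j}c^{(j)}$. By Minkowski's inequality, the $L$-th root of the left side of (2.5) is at most
$$(C_L'+2)^{1/L}\sqrt J+C(L,\eta,\zeta).$$
This proves (2.5) for large $p$. The very first trimming already confines $R$ to $\{|x-T^0|\le p\}$. $\square$

By (5.1), the point $c$ of Proposition 1 is within $2+2\sqrt{C_L\ell}$ of $\theta$. After enlarging $C_L$, the bound (2.5) therefore also holds for large $p$ with *any* center within $\Delta$ of $\theta$.

**Proof of Proposition 2.** Let $\|\cdot\|$ be the $L^2$ seminorm of $G$ restricted to $R_0$. The first step determines it on all polynomials of degree at most $q$, and it stays fixed during the procedure. Given $R_n\subset R_0$, the moments over $R_n$ determine the compact convex set
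$$\mathcal T_n=\Big\{\tau\in\mathcal T:\int_{R_n}\tau\,dG\ge G(R_0)+h\Big\}.$$
If $\mathcal T_n$ is empty we return $R_n$. Otherwise let $\tau_n$ minimize $\|\cdot\|$ over $\mathcal T_n$.

The cutoff is chosen by comparing tails, as in Diakonikolas et al (2016). Put $s_i=2^ih/9$. In one step, find the least $i\ge0$ for which the set $Z_n=R_n\cap\{\tau_n>1+s_i\}$ has $G(Z_n)\ge4^{-i}$, and put $R_{n+1}=R_n\setminus Z_n$. Integrating the tail probabilities gives
$$\int_{R_{n+1}}(\tau_n-1)_+\,dG\le s_0+\sum_{j\ge0}s_j4^{-j}=h/3. \tag{5.3}$$
Such an $i$ exists, because otherwise (5.3) would hold with $R_n$ in place of $R_{n+1}$, contradicting $\tau_n\in\mathcal T_n$. By (2.6) we have $F(Z_n)\le\zeta4^{-i}\le\zeta G(Z_n)$. The sets $Z_n$ are disjoint, so the total $F$-mass removed is at most $\zeta$.

It remains to count the iterations. Since $\tau_n\in\mathcal T_n$, (5.3) yields $\int_{Z_n}(\tau_n-1)\,dG\ge2h/3$. For $n\ge1$, (5.3) at stage $n-1$ yields $\int_{Z_n}(\tau_{n-1}-1)\,dG\le h/3$. Hence
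$$h/3\le\int_{Z_n}(\tau_n-\tau_{n-1})\,dG\le G(Z_n)^{1/2}\,\|\tau_n-\tau_{n-1}\|.$$
The scores are nonnegative, so $\mathcal T_n\subset\mathcal T_{n-1}$. By convexity and the minimality of $\tau_{n-1}$,
$$\|\tau_n-\tau_{n-1}\|^2\le\|\tau_n\|^2-\|\tau_{n-1}\|^2.$$
Summing over $n=1,\dots,N$ and using the Cauchy–Schwarz inequality gives $Nh/3\le K$. Each iteration takes two steps, and the final check takes one. $\square$

**Proof of Proposition 3.** As in Diakonikolas et al (2018), we use quadratic scores of high rank. Let $\mathcal T(c,D)$ consist of the functions
$$\tau(x)=(x-c)^{\top}U(x-c),\qquad 0\preceq U\preceq I/D,\quad\mathrm{tr}\,U=1.$$
Put $e=|c-\theta|^2/D$. By (P) we have $E_F\tau\le1+e$ and $\mathrm{Var}_F\tau\le4E_F\tau/D$, so
$$E_F(\tau-1)_+^2\le8(1+e)/D+2e^2. \tag{5.4}$$
Each $\tau$ is a convex combination of functions $\langle v,x-c\rangle^2$ with $|v|=1$. Thus (2.5) with $L=6$ gives
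$$\int_R\tau^3\,dG\le(C_6\ell)^3. \tag{5.5}$$

Apply Proposition 1 with $L=6$ and $\zeta=1/8$, and take $D=\lceil\ell^2\rceil$. Since $|c-\theta|^2=O(\ell)$, the bound (5.4) tends to zero. We may therefore apply Proposition 2 with $h=1$, $\zeta=1/8$ and $K=C_6\ell$. The new set $R$ has $F(R^c)\le1/4$, and $\int_R\tau\,dG\le2$ on $\mathcal T(c,D)$.

Let $V$ be spanned by the $D$ leading eigenvectors of $\int_R(x-c)(x-c)^{\top}dG$. Taking $U=\Pi_V/D$ shows that the other eigenvalues are at most 2. By (5.1), $|\Pi_{V^\perp}(c-\theta)|\le5$.

Take a $\frac12$-net of the unit sphere of $V$ with at most $5^D\le p$ points, and compute a grid median $m_u$ of $\langle u,X\rangle$ for each point $u$ of the net. A minimizer $t\in V$ of $\max_u|\langle u,t\rangle-m_u|$ satisfies $|\langle u,t-\theta\rangle|\le2(a+1)$ on the net. Hence $|t-\Pi_V\theta|\le4(a+1)$, and $t+\Pi_{V^\perp}c$ is the required point. $\square$

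The next lemma uses a decomposition into Voronoi cones that is familiar from circumradius inequalities in convex geometry (compare Linhart 1977).

**Lemma 2.** *For any points $t_1,\dots,t_r$ and weights $w_j>0$ there is a point $t$ in the convex hull of the $t_j$ with*
$$2w_j\Phi(|t-t_j|)\le\int\max_i\,w_i\varphi_{t_i}(x)\,dx\qquad\text{for all }j.$$

*Proof.* Let $t$ minimize $\max_j2w_j\Phi(|t-t_j|)$ over the convex hull, and call the minimum $M$. Take $t$ as the origin and keep only the indices that attain the maximum. The origin lies in the convex hull of these $t_j$, since otherwise a small move towards that hull would lower the maximum. If some $t_j=0$, then $M=w_j$ and we are done.

Otherwise put $u_j=t_j/|t_j|$, keeping one index for each direction. The cones
$$\Gamma_j=\{x:\langle x,u_j\rangle=\max_i\langle x,u_i\rangle\}$$
partition the space up to null sets. Since $0$ is in the convex hull of the $u_i$, we have $\langle x,u_j\rangle\ge0$ on $\Gamma_j$. Also $\Gamma_j+su_j\subset\Gamma_j$ for $s\ge0$. A line parallel to $u_j$ that meets $\Gamma_j$ therefore does so in a half-line $\{\langle x,u_j\rangle\ge s\}$ with $s\ge0$.

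Log-concavity of $\Phi$ gives $\Phi(\rho-s)\ge2\Phi(\rho)\Phi(-s)$ for $\rho,s\ge0$. Integrating over the lines yields $N_{t_j}(\Gamma_j)\ge2\Phi(|t_j|)N_0(\Gamma_j)$. The integral in the lemma is thus at least
$$\sum_jw_jN_{t_j}(\Gamma_j)\ge M\sum_jN_0(\Gamma_j)=M.\qquad\square$$

**Proof of Theorem 1.** It suffices to prove the theorem with a fixed $\eta$ in place of $\eta_p$, for $p\ge p_0(\eta)$ and with $C$ independent of $\eta$. We can then let $\eta_p$ decrease slowly enough.

Put $r=\lceil(6\Delta/\eta)^2\rceil$. Choose $\xi\in(0,1)$ so small that
$$\Phi^{-1}\Big(\frac{1+2r\xi}{2(1-\varepsilon)}\Big)\le b(\varepsilon)+\frac\eta3\qquad\text{for all }\varepsilon\le\tfrac12-\eta, \tag{5.6}$$
and then $\zeta\le1/8$ with $\sqrt\zeta\,(\Delta+3)^2\le\xi/2$.

*Preliminary trimming.* Take the point of Proposition 3 as the origin, so that $|\theta|\le\Delta$. Apply Proposition 1 with $L=6$. Then apply Proposition 2 to $\mathcal T(0,D_0)$ with $h=1$ and $K=C_6\ell$, which by (5.4) is allowed for a large constant $D_0=D_0(\eta)$. So far we have used at most $C\ell$ steps, with $C$ absolute. We have a set $R$ with $N_\theta(R^c)\le2\zeta$ and $\int_R\tau\,dG\le2$ on $\mathcal T(0,D_0)$. By (5.5) and the Cauchy–Schwarz inequality,
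$$\int_R\tau^2\,dG\le\sqrt2\,(C_6\ell)^{3/2}\qquad\text{for }\tau\in\mathcal T(0,D),\ D\ge D_0. \tag{5.7}$$
Further applications of Proposition 2 with constant $h$ therefore take only $O(\ell^{3/4})$ steps.

*A chain of subspaces.* We construct $\{0\}=V_0\subset V_1\subset\dots\subset V_r$, with dimensions bounded in terms of $\eta$. Write $\Pi_i=\Pi_{V_i}$.

Given $V_i$, choose a finite partition $\mathcal A_i$ of $\mathbb R^p$ into cells that depend on $\Pi_ix$ only. We require that for every $t\in V_i$ with $|t|\le\Delta$, the ratio $\varphi_t/\varphi_0$ is within $\xi/(1+\Delta)$ in $L^1(N_0)$ of its conditional expectation given the partition. These ratios form a compact subset of $L^1(N_0)$, so this is possible with a number of cells $n_i$ that depends only on $\dim V_i$ and $\eta$.

For all $A\in\mathcal A_i$ in parallel, evaluate $G(A)$ and apply Proposition 2 to the set $R\cap A$ and the scores $\mathcal T(0,D)$. Use $h=\xi/n_i$ and the mass bound $\zeta/n_i$. By (5.4) a large constant $D\ge D_0$ will do. Call the resulting set $R_A$. Let $V_{i+1}$ be spanned by $V_i$ together with, for all $A$, the vector $\int_{R_A}x\,dG$ and the $D$ leading eigenvectors of $\int_{R_A}xx^{\top}dG$. Every unit vector $u\perp V_{i+1}$ then satisfies
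$$\int_{R_A}(\langle u,x\rangle+1)^2\,dG\le2G(A)+\xi/n_i. \tag{5.8}$$
By (5.7) the whole chain takes at most $C(\eta)\ell^{3/4}$ steps, which is below $\ell$ for large $p$.

Put $\alpha_i=|\theta-\Pi_{i+1}\theta|$. We claim that
$$\sum_{A\in\mathcal A_i}\big((1-\varepsilon)(1+\alpha_i)N_\theta(A)-G(A)\big)_+\le\xi. \tag{5.9}$$
This is clear if $\alpha_i=0$. Otherwise let $u$ be the direction of $\theta-\Pi_{i+1}\theta$. Under $N_\theta$ the variable $\langle u,X\rangle$ has distribution $N(\alpha_i,1)$ and is independent of the cell. The left side of (5.8) is therefore at least
$$(1-\varepsilon)(2+2\alpha_i)N_\theta(A)-\int_{A\setminus R_A}(\langle u,x\rangle+1)^2\,dN_\theta.$$
The sets $A\setminus R_A$ have total $N_\theta$-mass at most $3\zeta$. By the Cauchy–Schwarz inequality the last integrals sum to at most $2\sqrt\zeta(\Delta+3)^2\le\xi$. Dividing by 2 and summing over the cells proves (5.9).

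*A center in each subspace.* Let $\mathcal K_i$ be the set of pairs $(t,w)$ with $t\in V_i$, $|t|\le\Delta$, $0<w\le1+\Delta$ and
$$\sum_A\big(wN_t(A)-G(A)\big)_+\le\xi.$$
The procedure knows this set. By (5.9) it contains the pair $(\Pi_i\theta,\,(1-\varepsilon)(1+\alpha_i))$. For any $r$ of its members, the choice of the partition gives
$$\int\max_jw_j\varphi_{t_j}\le\sum_A\max_jw_jN_{t_j}(A)+r\xi\le1+2r\xi.$$
By Lemma 2, any $r$ of the closed convex sets
$$S(t,w)=\{s\in V_i:2w\Phi(|s-t|)\le1+2r\xi\},\qquad(t,w)\in\mathcal K_i,$$
have a common point of norm at most $\Delta$.

Consequently some $\hat t_i\in V_i$ is within $\Delta/\sqrt r$ of all these sets. This is the Helly theorem without dimension of Adiprasito et al (2020), and the argument is short. Start from $s_0=0$. If $s_n$ is farther than $\Delta/\sqrt r$ from one of the sets, select that set, and let $s_{n+1}$ be the point of least norm common to all sets selected so far. Then $|s_{n+1}|^2>|s_n|^2+\Delta^2/r$, which cannot happen $r$ times.

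In particular there is a point $s$ with $|s-\hat t_i|\le\Delta/\sqrt r$ and
$$2(1-\varepsilon)(1+\alpha_i)\,\Phi(|s-\Pi_i\theta|)\le1+2r\xi.$$
For $\rho,\alpha\ge0$ we have
$$\Phi(\rho+\alpha)\le\Phi(\rho)+\alpha/2\le(1+\alpha)\Phi(\rho). \tag{5.10}$$
With (5.6) this yields $|s-\Pi_i\theta|+\alpha_i\le b(\varepsilon)+\eta/3$, and so
$$|\hat t_i-\theta|\le b(\varepsilon)+\eta/3+\Delta/\sqrt r+|\Pi_{i+1}\theta-\Pi_i\theta|.$$
The vectors $\Pi_{i+1}\theta-\Pi_i\theta$ are orthogonal, so their average norm is at most $\Delta/\sqrt r$. The average $T^*=r^{-1}\sum_{i<r}\hat t_i$ therefore satisfies
$$|T^*-\theta|\le b(\varepsilon)+\eta/3+2\Delta/\sqrt r\le b(\varepsilon)+\eta.$$

*Breakdown point and efficiency.* Project $T^*$ on the ball of radius $p$ about $T^0$. Under (2.4) this ball contains $\theta$ for large $p$, so the error does not increase. Put $Y=\psi(X-T^0)$ and define
$$T_p=\begin{cases}T^1&\text{if }\mathrm{Cov}_GY\preceq(1+1/p)I,\\ T^*&\text{otherwise.}\end{cases}$$
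For large $p$ we always have $|T_p-T^0|\le p$, which proves (b).

If $G$ tends weakly to $N_\theta$, then $T^0(G)\to\theta$ and $\mathrm{Cov}_GY\to E_\Phi[\psi^2]I\preceq I$. Thus $T_p=T^1$ near $N_\theta$, and in particular at the empirical distribution of a gaussian sample with probability tending to 1. At the model, $T^1$ is asymptotically normal with influence function $\psi(x-\theta)/E_\Phi[\psi']$ (Bickel 1975). This proves (c).

To complete (a), suppose that $T_p=T^1$ under (2.4). Each coordinate of $T^0-\theta$ is at most $a$ in absolute value, so $E_{N_\theta}|Y-(X-T^0)|^2=o(1)$ uniformly as $p\to\infty$. Put $\mu=E_GY$, and write $\theta-T^0-\mu=\alpha u$ with $\alpha\ge0$ and $|u|=1$. Then
$$(1-\varepsilon)E_{N_\theta}(\langle u,Y-\mu\rangle+1)^2\le E_G(\langle u,Y-\mu\rangle+1)^2\le2+1/p.$$
Hence $(1-\varepsilon)(1+\alpha)\le1+o(1)$, and (5.10) gives $\alpha\le b(\varepsilon)+o(1)$. Finally,
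$$|T^1-T^0-\mu|\le\sqrt p\,(\log p)\big(1/E_\Phi[\psi']-1\big)=o(1).\qquad\square$$

**Proof of Theorem 2.** We hide $\theta$ in a chain of random subspaces, of which each step reveals only one. Moment matching in hidden directions is the method of Diakonikolas, Kane and Stewart (2017). Dagan and Feldman (2020) used moment matching against non-interactive procedures. Below, $C$ and $c$ are positive absolute constants and $\delta_y$ is the point mass at $y$.

We may assume $k=\lfloor\ell/2\rfloor$. Put $d_k=\lfloor p^{4^{-k}}\rfloor$, $d_{j-1}=d_j^4$ for $2\le j\le k$, and $d_0=p$. For large $p$ we have $d_k\ge\exp((\log p)^{0.3})$. Also put $t=\lceil(\log p)^{\gamma+1}\rceil$ and $\beta=\varepsilon/(2k)$.

*Matching moments.* Let $d\ge d_k$. Let $\mu$ be the law of $Y=s\omega/2$, where $s$ is uniform on $[-1,1]$ and $\omega$ is independent and uniform on the unit sphere of $\mathbb R^d$. For $|y|\le1/d$ we construct a function $g_y$ with $|g_y|\le\beta$ such that
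$$\lambda_y=\delta_y-\delta_0-g_y\mu \tag{5.11}$$
annihilates all polynomials of degree at most $t$. We take $g_0=0$.

Write $y=|y|u$ and $z=\sqrt d\langle u,\omega\rangle$. The function $g_y$ will be invariant under the orthogonal maps that fix $u$. It therefore suffices to treat polynomials $P$ in $\langle u,Y\rangle$ and $|Y|^2$. Such a $P$ has the form $Q(z,s)=\sum_{i\le j\le t}q_{ij}z^is^j$, and
$$P(y)-P(0)=\Lambda(Q):=\sum_{j=1}^t\sum_{i\le j}q_{ij}\,d^{i/2}(2|y|)^j.$$
Define $\Lambda$ by this formula on all polynomials of degree at most $t$ in each variable. Markov's inequality for derivatives gives $|q_{ij}|\le t^{2(i+j)}\max|Q|/(i!\,j!)$, with the maximum taken over $[-1,1]^2$. Hence $|\Lambda(Q)|\le Ct^4d^{-1/2}\max|Q|$.

Expansion in Legendre polynomials gives $\max|Q|\le(t+1)^2\|Q\|_2$ for the uniform distribution on the square. Thus $\Lambda$ is represented in this $L^2$ space by a polynomial $h$ with $\max|h|\le Ct^8d^{-1/2}$. The density $f_d$ of $z$ is at least $c$ on $[-1,1]$. We can therefore take for $g_y$ the conditional expectation of $h(z,s)1_{\{|z|\le1\}}/(2f_d(z))$ given $Y$. It is bounded by $\beta$ for large $p$, and it depends measurably and equivariantly on $y$. For $|y|>1/d$ we define $\lambda_y$ by (5.11) with $g_y=0$.

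*Random rotations.* Let $V\subset\mathbb R^n$ have dimension $d\le n/2$, and let $y\in V$ with $|y|\le1/d$. Lift $\lambda_y$ to a signed measure $\nu$ on the unit sphere through $y'\mapsto y'+(1-|y'|^2)^{1/2}w$, with $w$ uniform on the unit sphere of $V^\perp$. Averaging a polynomial over $w$ gives a polynomial in $y'$ of no higher degree, so $\nu$ also annihilates degrees up to $t$. For $|f|\le2$ and a Haar distributed orthogonal matrix $O$,
$$E\Big(\int f(Ox)\,d\nu\Big)^2=\sum_{l>t}\|f_l\|_2^2\iint P_l(\langle x,x'\rangle)\,d\nu\,d\nu.$$
Here the $f_l$ are the spherical harmonic components of $f$, and $P_l$ is the Gegenbauer polynomial with $P_l(1)=1$.

Laplace's formula states that $P_l(s)=E(s+i\sqrt{1-s^2}\,\chi)^l$, where $\chi$ is a coordinate of a uniform point on $S^{n-2}$. Hence $|P_l(s)|\le E\min(1,s^2+\chi^2)^{t/2}$ for $l>t$. The measure $\lambda_y$ has total variation at most 3 and lives on $\{|y'|\le\frac12\}$. So $|\langle x,x'\rangle|\le\frac12$ and $|\chi|\le\frac12$ outside a set of measure $Ce^{-cn}$. It follows that
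$$E\Big|\int f(Ox)\,d\nu\Big|\le Ce^{-ct}. \tag{5.12}$$

*The contaminated distributions.* Choose $\mathbb R^p=V_0\supset V_1\supset\dots\supset V_k$ uniformly at random with $\dim V_j=d_j$, and then $\theta$ uniformly on the sphere of radius $\sqrt{d_k}$ in $V_k$. The symbol $V_{k+1}$ will stand for $\theta$. Write $\Pi_j=\Pi_{V_j}$, and let $\mu_j$ be the measure $\mu$ in $V_j$. For a measure $\lambda$ on the unit ball of $V_j$, let $L_j(x,\lambda)$ be the measure induced by
$$x-\Pi_{j-1}x+|\Pi_{j-1}x|\,\big(y+(1-|y|^2)^{1/2}w\big),$$
where $y$ follows $\lambda$ and $w$ is uniform on the unit sphere of $V_{j-1}\ominus V_j$. Put $Q_{k+1}=N_\theta$ and
$$Q_j=(1+\beta)^{-1}\int L_j(x,\delta_0+\beta\mu_j)\,dN_\theta(x),\qquad1\le j\le k.$$
The distribution $Q_j$ depends only on $V_{j-1}$ and $V_j$.

Under $Q_{j+1}$ the vector $x-\Pi_jx$ is standard gaussian in $V_j^\perp$ and independent of $\Pi_jx$, and $|\Pi_jx|$ has the same law as under $N_\theta$. With $y(x)=\Pi_jx/|\Pi_{j-1}x|$, this has three consequences:

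1. $N_\theta$ may be replaced by $Q_{j+1}$ in the definition of $Q_j$.
2. $Q_{j+1}=\int L_j(x,\delta_{y(x)})\,dQ_{j+1}(x)$.
3. $|y(x)|\le6\sqrt{d_j/d_{j-1}}\le1/d_j$, except with $Q_{j+1}$-probability at most $Ce^{-cd_k}$.

Define $\nu_j=\int L_j(x,\lambda_{y(x)})\,dQ_{j+1}(x)$, which has total mass zero. The first two facts and $|g_y|\le\beta$ give $(1+\beta)Q_j+\nu_j\ge Q_{j+1}$. Put
$$G_1=Q_1,\qquad G_{j+1}=G_j+(1+\beta)^{-j}\nu_j.$$
By induction $G_j\ge(1+\beta)^{1-j}Q_j$. Thus $G_j$ is a probability distribution depending only on $V_1,\dots,V_j$, and $G_{k+1}\ge(1-\varepsilon/2)N_\theta$.

Given $V_1,\dots,V_{j-1}$, the law of the rest of the chain is invariant under rotations of $V_{j-1}$. The third fact and (5.12) therefore give, for every fixed $f$ with $|f|\le2$,
$$E\Big[\,\Big|\int f\,d\nu_j\Big|\ \Big|\ V_1,\dots,V_{j-1}\Big]\le Ce^{-ct}. \tag{5.13}$$

*Making the expectations agree exactly.* Run the estimator from $T^0=0$, supplying in step $j$ the expectations under a distribution $\tilde G_j$ defined below. Let $\mathcal E_j$ be spanned by the constant 1, the functions $\mathrm{sign}(x_i)$, and the functions selected in steps $1,\dots,j$. Its dimension is at most $M=km+p+1$, where $m$ is the width.

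There are points $z_l$ and a basis $f_l$ of $\mathcal E_j$ with $f_l(z_{l'})=1_{\{l=l'\}}$ and $|f_l|\le2$. Indeed, choose points at which the absolute evaluation determinant of some basis is at least half its supremum, and use Cramer's rule. Let $S_j$ be the uniform distribution on these points, and put $S_{k+1}=S_k$. For a signed measure $\sigma$, the measure $I_j\sigma=\sum_l(\int f_l\,d\sigma)\delta_{z_l}$ agrees with $\sigma$ on $\mathcal E_j$.

Put $w_j=(\varepsilon/4)(3M)^{1-j}$, and let $S_1^-$ be the reflection of $S_1$ in the origin. Define
$$\tilde G_1=(1-\varepsilon/2)G_1+w_1(S_1+S_1^-),\qquad\tilde G_{j+1}=\tilde G_j+\sigma_j-I_j\sigma_j,$$
where $\sigma_j=(1-\varepsilon/2)(G_{j+1}-G_j)+w_{j+1}S_{j+1}$. Then $\tilde G_j$ and $\mathcal E_{j+1}$ depend only on $V_1,\dots,V_j$, and $\tilde G_{j+1}$ agrees with $\tilde G_j$ on $\mathcal E_j$.

Say that test $j$ is passed if $|\int f_l\,d\nu_j|\le w_{k+1}$ for the whole basis of $\mathcal E_j$. In that case $|\int f_l\,d\sigma_j|\le3w_{j+1}$, so $I_j\sigma_j\le w_jS_j$. If tests $1,\dots,j$ are passed, induction gives
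$$\tilde G_{j+1}\ge(1-\varepsilon/2)G_{j+1}+w_{j+1}S_{j+1}.$$

Since $k\log M=o(t)$, (5.13) shows that for large $p$ test $j$ fails with probability at most $1/16$, given $V_1,\dots,V_{j-1}$. Call $V_j$ good if the failure probability given $V_1,\dots,V_j$ is at most $1/4$. Then $V_j$ is good with conditional probability at least $3/4$. We can thus choose good subspaces $V_1,\dots,V_k$ one after the other so that tests $1,\dots,k-1$ are passed. Test $k$ is then passed by a set of $\theta$ of probability at least $3/4$, and this set contains a pair $\pm\theta$.

For either sign, $\tilde G_{k+1}$ is a probability distribution that dominates $(1-\varepsilon)N_{\pm\theta}$. Its coordinatewise median is 0, because it has full support and agrees with the symmetric distribution $\tilde G_1$ on each $\mathrm{sign}(x_i)$. In step $j$ it gives the same expectations as $\tilde G_j$, which does not depend on the sign. The estimator therefore takes the same value in both cases, and $B(\varepsilon,T)\ge|\theta|=\sqrt{d_k}$. $\square$

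**Proof of Theorem 3.** Put $\zeta=\eta/8$ and take $c$ from Proposition 3. By the moment bounds that follow from (P), there is a $\kappa=\kappa(\eta)\geq1$ such that
$$\tau_{v,j}(x)=\big(\langle v,x-c\rangle/(\kappa j)\big)^j$$
satisfies $E_F\tau_{v,j}^2\le\zeta/81$ for all unit $v$ and all even $j\ge2$. Let $\mathcal T$ be the convex hull of these functions for $j\le q$, where the even integer $q$ will be chosen below.

Apply Proposition 1 with $L=2q$, and then Proposition 2 with $h=1$ and $K=O(\ell^{q/2})$. This yields a set $R$ with $F(R^c)\le2\zeta$, and hence $G(R)\ge1/4$. The conditional distribution $G_R=G(\cdot\mid R)$ satisfies
$$\int\langle v,x-c\rangle^j\,dG_R\le8(\kappa j)^j\qquad\text{for all unit }v\text{ and even }j\le q. \tag{5.14}$$
Evaluate the moments of $G_R$ up to order $q$, and let $\hat G$ be any distribution with these moments.

We claim that $d_r(\hat G,G_R)\le\eta/2$ if $q=q(r,\eta)$ is large enough. If not, projecting and centering would give a sequence of pairs of distributions on $\mathbb R^r$, at bounded Lipschitz distance above $\eta/2$, that satisfy (5.14) and have equal moments up to an order $q\to\infty$. By tightness a subsequence converges weakly, and by (5.14) all moments converge too. The two limits have the same moments and a finite exponential moment, so they coincide. This is a contradiction.

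Finally, let $G'$ be the measure $(1-\varepsilon)F+\varepsilon H(\cdot\cap R)$ divided by its total mass, which lies in $[1-\varepsilon,1]$. Then $G'\ge(1-\varepsilon)F$, so $G'=(1-\varepsilon)F+\varepsilon H'$ for some $H'$. Since $G_R=G'(\cdot\mid R)$ and $G'(R^c)\le2\zeta$, we have $d_r(G_R,G')\le4\zeta=\eta/2$. $\square$
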